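# Quantile Regression with $l_1$ and Laplacian Manifold Regularizers: The Exact Condition for Consistency and the Limits When It Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel quantile regression with an $l_1$ coefficient penalty and a graph Laplacian penalty when unlabeled points far outnumber labels. The inputs lie on a flat torus of dimension $d\ge3$, and the kernel is a Matérn kernel of order $m>d$. Outside one thin window of parameters, the scheme with vanishing penalties is consistent if and only if an explicit quantity, the cost of a spike, diverges. When this cost stays bounded and spikes are narrower than the label spacing, the estimator minimizes a different loss in the limit. We identify it as the infimal convolution of the original loss with a nonlinear capacity. As the cost vanishes, the estimator forgets the quantile level. We obtain conditional $L^q$-centers as limits, with $q=2$, $2-d/m$ or $2-(d-2)/(m-2)$.

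## Keywords

Semi-Supervised Learning, Quantile Regression, $l_1$-Regularizer, Graph Laplacian, Consistency, Capacity

## 1. Introduction

Manifold regularization [1] penalizes a kernel expansion by an ambient norm and by its energy on a graph built from all the inputs. Feng, Chen and Rong [2] combined it with the pinball loss and the $l_1$ coefficient penalty studied in [3]. Their main bound takes equally many labeled and unlabeled points and a large ambient parameter, and the graph term enters only as an additional error. This leaves open what the graph contributes, and whether the scheme still estimates a quantile when the graph does the smoothing.

More is known about the graph penalty alone. Nadler, Srebro and Zhou [4] showed that it degenerates into spikes when the number of labels is fixed. Calder, Slepčev and Thorpe [5] located the labeling rate at which this happens for noiseless labels. García Trillos and Murray [6] proved consistency for smooth, strongly convex losses when every point is labeled. Cabannes et al. [7] obtained upper bounds for a kernel method in which a Hilbert norm suppresses the spikes. To our knowledge, no earlier work gives a necessary and sufficient condition for the scheme with both penalties, or its limit when the condition fails.

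Suppose that there are $l$ labels, $n$ inputs, graph bandwidth $h$, and ambient and graph parameters $\gamma_A,\gamma_I\to0$. Under the restriction (3.2), Theorem 6.2 shows that the scheme is consistent exactly when

$$\Lambda^*:=l\min_{n^{-1/d}\le w\le l^{-1/d}}\left\{\gamma_Aw^{d-m}+\frac{\gamma_Iw^d}{w^2+h^2}\right\}\longrightarrow\infty. \tag{1.1}$$

The two penalties can satisfy (1.1) together when neither does alone. Theorem 6.1 identifies the limit, for general convex losses, when the best width $w$ is much smaller than $l^{-1/d}$. The competition between a linear and a quadratic penalty produces a loss $|v|^q$ with $1<q<2$, which appears nowhere in the algorithm. Section 7 treats the Hilbert norm scheme of [1].

The idea that many small obstacles leave a capacity term comes from homogenization [8]. We pass from graphs to the continuum by transport maps, as in [9] [10]. Spikes of kernel interpolants are studied in [11] [12], and Shamir [13] found that overfitting can change the effective loss of a linear predictor.

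## 2. The Model

Let $X=\mathbb R^d/\mathbb Z^d$ with $d\ge3$. Let $\rho$ be a distribution on $X\times[-1,1]$ whose marginal $\rho_X$ has a continuous positive density $p$. We observe independent pairs $(x_i,y_i)\sim\rho$ for $i\le l$, and independent inputs $x_j\sim\rho_X$ for $l<j\le n=l+u$.

Fix $m>d$ and put

$$\sigma(\xi)=(1+|2\pi\xi|^2)^{m/2},\qquad K(x)=\sum_{\xi\in\mathbb Z^d}\frac{e^{2\pi \mathrm i\xi\cdot x}}{\sigma(\xi)},\qquad \|g\|_K^2=\sum_\xi\sigma(\xi)|\hat g(\xi)|^2 .$$

Convolution with $K$ inverts $A=(1-\Delta)^{m/2}$. The hypothesis space $\mathcal H_z$ consists of the functions $f=\sum_{j\le n}\alpha_jK(\cdot-x_j)$, and $\Omega(f)=\sum_j|\alpha_j|$. We also regard $\alpha$ as a measure on the inputs. Since $K$ is strictly positive definite, $\mathcal H_z$ interpolates arbitrary values at the inputs.

Let $\eta\ge0$ be a radial, radially nonincreasing function on $\mathbb R^d$, continuous at $0$, supported in the unit ball, with $\int\eta=1$. Let $L$ be the Laplacian of the weights $\omega_{ij}=h^{-d-2}\eta((x_i-x_j)/h)$, and put

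$$E_n(f)=\frac{\mathbf f^{\mathrm T}L\mathbf f}{n^2}=\frac1{2n^2}\sum_{i,j\le n}\omega_{ij}\big(f(x_i)-f(x_j)\big)^2,\qquad P(f)=\gamma_A\Omega(f)+\gamma_IE_n(f).$$

Here $\gamma_A,\gamma_I\ge0$ are not both zero. The estimator $f_z$ is any minimizer over $\mathcal H_z$ of

$$F(f)=\frac1l\sum_{i\le l}V\big(y_i-f(x_i)\big)+P(f). \tag{2.1}$$

The loss $V:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at $0$. The scheme of [2] uses the pinball loss $\rho_\tau(v)=\max\{\tau v,(\tau-1)v\}$, whose target is the conditional quantile $f_\rho^\tau$.

All limits are taken as $l\to\infty$, with $n,h,\gamma_A,\gamma_I$ depending on $l$. Constants in $\lesssim$ do not depend on $l$. Sums over $i$ run over the labels unless stated otherwise.

## 3. The Restriction

**Definition 3.1.** *Let $\pi$ be truncation to $[-1,1]$. We write $f_z\rightsquigarrow f$ if $n^{-1}\sum_{j\le n}|\pi f_z(x_j)-f(x_j)|\to0$ in probability.*

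**Definition 3.2.** *The spike width $\delta\in[0,\infty]$ is the width at which the two terms in (1.1) agree:*

$$\frac{\delta^m}{\delta^2+h^2}=\frac{\gamma_A}{\gamma_I}. \tag{3.1}$$

We assume throughout that, for some $c_0>0$,

$$h\to0,\qquad \frac{nh^d}{\log n}\to\infty,\qquad l\le n^{1-c_0},\qquad n\delta^d\notin(n^{-c_0},n^{c_0}). \tag{3.2}$$

Every such sequence has a subsequence in one of the following regimes.

| Regime | Condition | Spike cost $\Lambda$ |
|---|---|---|
| (I) | $n\delta^d\le n^{-c_0}$ | $\gamma_Il/(nh^2)$ |
| (II) | $n\delta^d\ge n^{c_0}$, $l\delta^d\to0$, $h/\delta\to\chi\in[0,\infty]$ | $l\gamma_A\delta^{d-m}=\gamma_Il\delta^d/(\delta^2+h^2)$ |
| (III) | $\liminf l\delta^d>0$ | $\gamma_Al^{m/d}$ |

The first term in (1.1) decreases in $w$ and the second increases, so $\Lambda\asymp\Lambda^*$. In (I) and (II) we put $\kappa=\Lambda/\gamma_I$.

Let $\eta_2=\frac12\int z_1^2\eta(z)\,dz$ and $E(f)=\eta_2\int_X|\nabla f|^2p^2$, with $E=\infty$ outside $H^1$. On $\mathbb R^d$ define

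$$M_\chi(\xi)=(1+\chi^{-2})(1-\hat\eta(\chi\xi)),\qquad M_0(\xi)=\eta_2|2\pi\xi|^2,\qquad M_\infty=1 .$$

These symbols are continuous in $\chi\in[0,\infty]$, locally uniformly in $\xi\ne0$. Since $1-\hat\eta(\xi)\asymp\min(|\xi|^2,1)$, we have $\min(|\xi|^2,1)\lesssim M_\chi\lesssim1+|\xi|^2$. Write $M=M_\chi$, $D(g)=\int M|\hat g|^2$ and $A_0=(-\Delta)^{m/2}$.

**Definition 3.3.** *The capacity is $c(x,a)=p(x)a^2$ in regime (I). In regime (II) it is*

$$c(x,a)=\inf\big\{\|A_0g\|_1+p(x)^2D(g):\ g\in C_c^\infty(\mathbb R^d),\ g(0)=a\big\}. \tag{3.3}$$

We need some notation for localization. For $0<w\le1$ let $k_w(x)=w^{-d}(1+|x|/w)^{-d-3}$, with the torus distance. Then $k_t*k_w\lesssim k_w$ for $t\le w$, and $k_w(x+v)\lesssim k_w(x)$ for $|v|\le w$. For a function $g$ on $\mathbb R^d$, let $g_w$ be the periodization of $w^{-d}g(\cdot/w)$. If $|g(z)|\lesssim(1+|z|)^{-d-3}$, then $|g_w|\lesssim k_w$. Fix a smooth function $b$ supported in the open unit ball with $b(0)=1$.

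Let $\mathcal N$ be the space of real functions $\nu$ on $\mathbb R^d$ such that $\hat\nu\in C_c^\infty$ equals a constant $s(\nu)$ near $0$. Fix an even $\psi\in\mathcal N$ with $s(\psi)=1$ and $0\le\hat\psi\le1$. Put

$$\|\nu\|_*^2=\int\frac{|\hat\nu|^2}M,\qquad \widehat{H^{\nu,w}}(\xi)=\frac{s(\nu)-\hat\nu(\xi)}{(w^2+|2\pi\xi|^2)^{m/2}}\quad(0\le w\le1).$$

The norm is finite because $d\ge3$.

**Lemma 3.1.** *The following hold uniformly for small $w$.*

*(a) For $\nu\in\mathcal N$, we have $s(\nu)K-\nu_w*K=w^m(H^{\nu,w})_w$ and $|H^{\nu,w}(z)|\lesssim(1+|z|)^{-d-3}$. Also $H^{\nu,w}\to H^{\nu,0}$ uniformly as $w\to0$.*

*(b) For $g$ in a bounded subset of $C_c^\infty$, we have $|A[g(\cdot/w)]|\lesssim w^{d-m}k_w$ and $\|A[g(\cdot/w)]\|_1\le w^{d-m}(\|A_0g\|_1+o(1))$.*

*(c) If $|j|>m+3$, then $|\partial^j(\psi_w*K)|\lesssim w^{m-|j|}k_w$.*

*Proof.* Put $S=(w^2+|2\pi\xi|^2)^{m/2}$. By Poisson summation, each function is a power of $w$ times $G_w$, where $\hat G$ is respectively $(s(\nu)-\hat\nu)/S$, $S\hat g$ or $(2\pi\mathrm i\xi)^j\hat\psi/S$. The derivatives of $\hat G$ up to order $d+3$ have an integrable majorant independent of $w$. At the origin this uses $m>3$ in (b) and $|j|>m+3$ in (c). The decay follows, and dominated convergence gives the limits. □

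**Lemma 3.2.** *The capacity is continuous, even and convex in $a$, positive for $a\ne0$, and $o(|a|)$ as $a\to0$, uniformly in $x$. In regime (II),*

$$c(x,a)=\sup\Big\{s(\nu)a-\frac{\|\nu\|_*^2}{4p(x)^2}:\ \nu\in\mathcal N,\ \|H^{\nu,0}\|_\infty\le1\Big\}. \tag{3.4}$$

*If $\chi\in\{0,\infty\}$, then $c(x,a)=Cp(x)^{2q-2}|a|^q$ with $C>0$ and*

$$q=2-\frac{d-2}{m-2}\quad(\chi=0),\qquad q=2-\frac dm\quad(\chi=\infty). \tag{3.5}$$

*Proof.* Only (II) needs proof. Evenness, convexity and continuity follow from (3.3). The function $g(z)=ab(|a|^{1/m}z)$ gives $c\lesssim|a|^{2-d/m}$ for $|a|\le1$.

Let $S$ be the supremum in (3.4), and write $p=p(x)$. Parseval's identity gives

$$s(\nu)g(0)=\langle H^{\nu,0},A_0g\rangle+\langle\nu,g\rangle ,$$

so $S\le c$. Small multiples of $\psi$ show that $S>0$ for $a\neq0$.

For the converse, note that $\nu=0$ is strictly feasible. Hence there is a Lagrange multiplier $S_1\in[0,S]$ such that

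$$s(\nu)a-\frac{\|\nu\|_*^2}{4p^2}-S_1\|H^{\nu,0}\|_\infty\le S-S_1\qquad(\nu\in\mathcal N).$$

Optimizing over multiples of $\nu$ gives $s(\nu)a\le S_1\|H^{\nu,0}\|_\infty+p^{-1}(S-S_1)^{1/2}\|\nu\|_*$. By the Hahn–Banach theorem there are a real measure $\mu$ and a Hermitian function $G$ with

$$\|\mu\|\le S_1,\qquad p^2\int M|G|^2\le S-S_1,\qquad s(\nu)a=\langle H^{\nu,0},\mu\rangle+\int\overline{\hat\nu}\,G .$$

Testing with $s(\nu)=0$ shows that $G=\hat\mu/|2\pi\xi|^m$. Thus $G$ is integrable at infinity, and it is integrable near $0$ by Cauchy–Schwarz. Testing with $\psi$ now gives $\int G=a$. Moreover $\hat\mu(0)=0$, since otherwise $\int M|G|^2=\infty$.

Define $\hat g=e^{-\beta|\xi|^2}(1-\hat\psi(\xi/\beta))G$ and let $\beta\to0$. Then $g(0)\to a$ and $p^2D(g)\le S-S_1$. Also $\|A_0g\|_1\le\|\mu\|+o(1)$, because the convolution of a measure of total mass zero with $\beta^d\psi(\beta\,\cdot)$ tends to $0$ in $L^1$.

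This $g$ is the convolution of $\mu$ with a Schwartz function. Restricting $\mu$ to a large ball makes $g$ a Schwartz function, with an arbitrarily small change in its cost and in $g(0)$. Approximate it in $C_c^\infty$ and correct its value at $0$ by a small multiple of $b$. This proves $c\le S$.

Finally, if $g(0)=1$, then $ag(\cdot/w)$ costs $|a|w^{d-m}\|A_0g\|_1+p^2a^2w^{d-2}D(g)$ when $\chi=0$. When $\chi=\infty$, replace $w^{d-2}$ by $w^d$. Minimizing over $w$ and then over $g$ gives (3.5). □

**Lemma 3.3** ([9], Theorem 1.1 and Section 1.3). *Let $\varepsilon=C(\log n/n)^{1/d}$ with $C=C(d,p)$ large. With probability tending to one, there is a map $T:X\to\{x_1,\dots,x_n\}$ with $|Tx-x|\le\varepsilon$ whose cells $Q_j=T^{-1}(x_j)$ satisfy $\rho_X(Q_j)=1/n$.*

We work on this event, which is invariant under permutations of the inputs.

## 4. Error Analysis

### 4.1. Error Decomposition

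Put $\tilde f=f\circ T$ and $\nabla_hg(x,z)=(g(x+hz)-g(x))/h$. Norms and inner products of such difference quotients refer to the measure $\frac12\eta(z)\,dx\,dz$. There are $h_\pm=(1+o(1))h$ such that, for all $f$,

$$(1-o(1))\|p\nabla_{h_-}\tilde f\|^2\le E_n(f)\le(1+o(1))\|p\nabla_{h_+}\tilde f\|^2. \tag{4.1.1}$$

To see this, write $E_n$ as a double integral by means of $T$. Let $\beta=(2\varepsilon/h)^{1/2}$ and $v=(x-x')/h$. If $|v|\ge\beta$, then $\eta((Tx-Tx')/h)$ lies between the two values $\eta((1\pm\beta)v)$. Otherwise all three values are $(1+o(1))\eta(0)$. Uniform continuity of $p$ gives (4.1.1).

Below, $\nabla_h$ means $\nabla_{h_-}$ in lower bounds and $\nabla_{h_+}$ in upper bounds. No estimate is affected by this change of $h$.

By Plancherel's theorem, $\|\nabla_hg\|^2=\sum_\xi h^{-2}(1-\hat\eta(h\xi))|\hat g(\xi)|^2$. Therefore

$$\|\nabla_hg\|\lesssim h^{-1}\|g\|_2,\qquad \|g(\cdot+v)-g\|_2\lesssim(|v|+h)\|\nabla_hg\|. \tag{4.1.2}$$

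In (I) and (II), both $h^2\kappa$ and $l^{-2/d}\kappa$ tend to $0$. We can therefore choose $r\to0$ with $r\ge h$, $lr^d\to\infty$ and $r^2\kappa\to0$. We decompose $f$ into its background $\bar f=\psi_r*\tilde f$ and the remainder $f-\bar f$, and define

$$\mathrm{Osc}_w(f)=\frac1l\sum_i\int k_w(v-x_i)\,|\tilde f(v)-\bar f(x_i)|\,dv .$$

**Proposition 4.1.** *Suppose that $E_n(f)\lesssim\kappa$. Then $\|\tilde f-\bar f\|_2\to0$. In (I), $\mathrm{Osc}_h(f)=o_P(1)$. In (II), for fixed $R\ge1$, $\mathrm{Osc}_{R\delta}(f)$ is bounded by a random variable that does not depend on $f$ and has mean at most $CR^{1-d/2}+o(1)$.*

*Proof.* The first claim follows from (4.1.2). For $w\le w'$ let

$$O_{w,w'}(x)=\iint k_w(x-v)k_{w'}(x-v')\,|\tilde f(v)-\tilde f(v')|\,dv\,dv'.$$

Minkowski's inequality and (4.1.2) give $\|O_{w,w'}\|_2\lesssim(w'+h)\sqrt\kappa$. This function varies by a bounded factor on balls of radius $w$. Its average over the labels is therefore $\lesssim N_w(w'+h)\sqrt\kappa$, where

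$$N_w=\Big\|\frac1{lw^d}\sum_i\mathbf 1_{B(x_i,w)}\Big\|_2,\qquad \mathbb EN_w\lesssim1+(lw^d)^{-1/2}.$$

Take $w_0=w$ and $w_1=\max(w,h)$, and then double the scale until it reaches $r$, with a shorter last step. Telescoping bounds the $i$th term of $\mathrm{Osc}_w$ by $C\sum_jO_{w_j,w_{j+1}}(x_i)$. Since $d\ge3$, the resulting bound has mean

$$\lesssim\big\{r+(w+h)(lw^d)^{-1/2}\big\}\sqrt\kappa .$$

This is $o(1)+O((nh^d)^{-1/2})$ for $w=h$ in (I), and $o(1)+O(R^{1-d/2})$ for $w=R\delta$ in (II). □

### 4.2. Estimation of the Manifold Error

We show that the graph energies of spikes add. A *spike system* is a sum $U=\sum_iU_i$ of the following form.

- In (I), $U_i=u_i\mathbf 1_{Q_i}$ with $|u_i|\lesssim1$. Put $D_i=u_i^2/p(x_i)$.
- In (II), $U_i=\delta^dg^i_\delta(\cdot-x_i)$, where the profiles $g^i$ lie in a fixed bounded set of Schwartz functions. Put $D_i=D(g^i)$.

The heights and profiles may depend on the sample in any way.

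**Proposition 4.2.** *For every spike system, every fixed smooth $\varphi$ and either sign,*

$$\|p^{\pm1}\nabla_hU+p\nabla_h\varphi\|^2=\frac\kappa l\sum_ip(x_i)^{\pm2}D_i+E(\varphi)+o_P(\kappa+E(\varphi)).$$

*Proof.* In (II),

$$|\nabla_hU_i(x,z)|\lesssim\frac{\delta^d}{\delta+h}\big\{k_\delta(x-x_i)+k_\delta(x+hz-x_i)\big\}. \tag{4.2.1}$$

The right side depends on the sample only through $x_i$. Hence the cross terms between different labels have a majorant of mean $\lesssim l^2\delta^{2d}/(\delta+h)^2=o(\kappa)$. The cross terms with $\varphi$ total $\lesssim(\kappa l\delta^d)^{1/2}\|\nabla\varphi\|_\infty=o(\kappa+E(\varphi))$. In the diagonal terms, (4.2.1) allows us to replace $p$ by $p(x_i)$. A Riemann sum then gives

$$\|\nabla_hU_i\|^2=\frac{\delta^{2d}}{\delta^2+h^2}\sum_\xi M_{h/\delta}(\delta\xi)|\hat g^i(\delta\xi)|^2=\frac\kappa l(D_i+o(1)).$$

In (I), $|Q_i|=(1+o(1))/(np(x_i))$ and $\|\nabla_h\mathbf 1_{Q_i}\|^2=h^{-2}|Q_i|\{1-O(1/(nh^d))\}$. The cross term of two labels is $\lesssim n^{-2}h^{-d-2}\mathbf 1\{|x_i-x_j|\le3h\}$, and these bounds have total mean $\lesssim\kappa l/n$. The cross terms with $\varphi$ total $\lesssim(\kappa l/n)^{1/2}\|\nabla\varphi\|_\infty$. □

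### 4.3. Estimation of the Hypothesis Error

We first move kernel centers to the inputs. The construction is in the spirit of [14], but it must preserve the $l_1$ norm asymptotically. Write $T_\#$ for the push-forward under $T$.

**Proposition 4.3.** *Let $C_1\varepsilon\le t\le w\le1$ with $C_1$ large. Let $B$ be the convolution of $k_w$ with a finite positive measure, and let $\mu$ be a function with $|\mu|\le B$. There is a function $\mu'$, linear in $\mu$, such that*

$$\int\mu'=\int\mu,\qquad|\mu'-\mu|\lesssim\frac\varepsilon tB,\qquad|K*\mu-K*T_\#\mu'|\lesssim t^mB. \tag{4.3.1}$$

*Moreover, for $\|g\|_K<\infty$, $f\in\mathcal H_z$ and $a\in\mathbb R$,*

$$|\langle\mu,g\rangle-\langle\mu',\tilde g\rangle|\lesssim t^{m/2}\|B\|_2\|g\|_K, \tag{4.3.2}$$

$$k_w*|f-\tilde f|\lesssim t^m\,k_w*|\alpha|+\frac\varepsilon t\,k_w*|\tilde f-a|. \tag{4.3.3}$$

*Proof.* Let $S\mu=\psi_t*(\mu-T_\#\mu)$. Then $\int S\mu=0$ and $|S\mu|\lesssim(\varepsilon/t)k_t*|\mu|\lesssim(\varepsilon/t)B$. So $\mu'=\sum_{j\ge0}S^j\mu$ converges and has the first two properties. Since $\mu=\mu'-S\mu'$,

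$$K*(\mu-T_\#\mu')=(K-\psi_t*K)*(\mu'-T_\#\mu'),$$

and Lemma 3.1(a) gives the third.

With $\mu''=\mu-T_\#\mu'$, the left side of (4.3.2) is $|\langle\mu'',g\rangle|\le\langle\mu'',K*\mu''\rangle^{1/2}\|g\|_K$. By (4.3.1), $\langle\mu'',K*\mu''\rangle\lesssim t^m\|B\|_2^2$.

For (4.3.3) at a point $x$, take $\mu=k_w(\cdot-x)\,\mathrm{sign}(f-\tilde f)$ and use

$$\langle\mu,f-\tilde f\rangle=\langle K*\mu'',\alpha\rangle+\langle\mu'-\mu,\tilde f-a\rangle. \qquad\square$$

Unless stated otherwise, we take $t=\varepsilon\min\{\log n,(h/\varepsilon)^{1/2}\}$. Then $\varepsilon\ll t\ll h$, and $t\ll\delta$ in (II). For smooth $\varphi$, apply (4.3.1) to $\mu=A\varphi$ with $B$ constant. With (4.1.1) and (4.1.2), this gives $\varphi_z\in\mathcal H_z$ such that

$$\Omega(\varphi_z)\lesssim1,\qquad\|\varphi_z-\varphi\|_\infty\lesssim t^m,\qquad E_n(\varphi_z)\le E(\varphi)+o(1). \tag{4.3.4}$$

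We also need exact interpolation. Given $N$ independent inputs and a small width $w$, define in local coordinates

$$b_i(x)=b\Big(\frac{x-x_i}w\Big)\prod_j\frac{\langle x-x_j,x_i-x_j\rangle}{|x_i-x_j|^2},\qquad Z_i=\prod_j\frac{Cw}{|x_i-x_j|}. \tag{4.3.5}$$

Both products run over $j\ne i$ with $|x_j-x_i|<w$. Then $b_i(x_j)=\mathbf 1\{i=j\}$. For large $C$, Leibniz's rule shows that the functions $b_i(x_i+w\,\cdot)/Z_i$ form a bounded subset of $C_c^\infty$. Conditioning on $x_i$ and using $d\ge3$ gives

$$\mathbb EZ_i^s\le(1+C_sw^d)^N\qquad(0<s<3). \tag{4.3.6}$$

**Proposition 4.4.** *Let $\Phi_i\in\mathcal H_z$ equal $1$ at $x_i$ and $0$ at the other $n-1$ inputs. For $1\le s<3/2$,*

$$\Big(\frac1l\sum_i\Omega(\Phi_i)^s\Big)^{1/s}=O_P\big(n^{m/d-1}\log^2n\big).$$

*Proof.* We use a conjugation argument of Combes–Thomas type [15]. Give the complex space $H^{m/2}$ the norm $\|g\|_\varepsilon^2=\|g\|_K^2+\varepsilon^{-m}\|g\|_2^2$. Let $\Pi$ be the orthogonal projection onto the subspace $H_0$ of functions vanishing at all inputs.

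For real $g\in H_0$, apply (4.3.2) with $t=w=C_1\varepsilon$, $\mu=\psi_t*g$ and $B=Ck_t*|g|$. This gives $\langle\psi_t*g,g\rangle\lesssim\varepsilon^{m/2}\|g\|_2\|g\|_K$. Also $\|g-\psi_t*g\|_2\lesssim\varepsilon^{m/2}\|g\|_K$. Hence $\|g\|_\varepsilon\lesssim\|g\|_K$ on $H_0$.

Fix a coordinate vector $e$. For $0\le\zeta\le d$, let $\mathcal A_\zeta$ represent the form $\sum_\xi\sigma(\xi+\zeta e)|\hat g(\xi)|^2$ in the inner product $\langle\cdot,\cdot\rangle_\varepsilon$. Since $d<m$, we have $\|\partial_\zeta^j\mathcal A_\zeta\|\lesssim\varepsilon^j$ for $0\le j\le d$. By the previous paragraph, $\Pi\mathcal A_\zeta\Pi$ has a uniformly bounded inverse on $H_0$.

Let $\Gamma(\zeta)$ be the inverse of the Gram matrix, at the inputs, of the reproducing kernel of this form. It is the matrix of the form on minimal-norm interpolants. Using (4.3.5) with all $n$ inputs and $w=n^{-1/d}$, we therefore have

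$$\Gamma_{ij}(\zeta)=\big\langle\{\mathcal A_\zeta-\mathcal A_\zeta\Pi(\Pi\mathcal A_\zeta\Pi)^{-1}\Pi\mathcal A_\zeta\}b_j,\,b_i\big\rangle_\varepsilon,\qquad\|b_i\|_\varepsilon^2\lesssim n^{m/d-1}Z_i^2 .$$

Leibniz's rule gives $|\Gamma_{ij}|+\varepsilon^{-d}|\partial_\zeta^d\Gamma_{ij}|\lesssim n^{m/d-1}Z_iZ_j$.

For integer $\zeta$, a shift of frequencies shows that $\Gamma_{ij}(\zeta)=\exp(-2\pi\mathrm i\zeta\, e\cdot(x_i-x_j))\,\Gamma_{ij}(0)$. Take the $d$th finite difference in $\zeta$, with $e$ along the largest coordinate of $x_i-x_j$. We obtain

$$|\Gamma_{ij}(0)|\lesssim n^{m/d-1}Z_iZ_j\,(1+|x_i-x_j|/\varepsilon)^{-d}.$$

By Lemma 3.3, the last factor has row sums $\lesssim n\varepsilon^d\log n\lesssim\log^2n$. Since $\Omega(\Phi_i)=\sum_j|\Gamma_{ij}(0)|$, Cauchy–Schwarz and Schur's test give

$$\sum_{i\le n}\Omega(\Phi_i)^s\lesssim\big(n^{m/d-1}\log^2n\big)^s\sum_{i\le n}Z_i^{2s}.$$

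Take expectations on the event of Lemma 3.3, and use (4.3.6) and exchangeability. □

### 4.4. Estimation of the Sample Error

**Proposition 4.5.** *Let $\Psi(x,y,a)$ be bounded, measurable and uniformly Lipschitz in $a\in[-1,1]$. If $lr^d\to\infty$, then, uniformly over trigonometric polynomials $g$ of degree $O(1/r)$,*

$$\frac1l\sum_i\Psi(x_i,y_i,\pi g(x_i))=\int\Psi(x,y,\pi g(x))\,d\rho+o_P(1).$$

*Proof.* The polynomials form a space of dimension $O(r^{-d})$, so their truncations form a VC-subgraph class of index $O(r^{-d})$ [16, Section 2.6]. Its Rademacher average is $O((lr^d)^{-1/2})$. Apply symmetrization and the contraction inequality [17, Theorem 4.12]. □

## 5. Total Penalty Bounds

In this section we assume (I) or (II), and $\varphi$ is a fixed smooth function. In (II), choose $R_l\to\infty$ with $l(R_l\delta)^d\to0$. A label is *isolated* if no other label lies within distance $R_l\delta$. All but $o_P(l)$ labels are isolated.

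**Proposition 5.1.** *Let $f\in\mathcal H_z$ depend on the sample in any way, with $P(f)\lesssim\Lambda$. Let $a_i$ be $f(x_i)-\bar f(x_i)$ truncated to $[-2,2]$. Then*

$$P(f)\ge\frac\Lambda l\sum_ic(x_i,a_i)+\gamma_I\big\{2\langle p\nabla_h\tilde f,p\nabla_h\varphi\rangle-E(\varphi)\big\}-o_P(\Lambda+\gamma_IE(\varphi)). \tag{5.1}$$

*Proof.* For a spike system $U$, expand $\|p\nabla_h\tilde f-p^{-1}\nabla_hU-p\nabla_h\varphi\|^2\ge0$. By (4.1.1) and Proposition 4.2,

$$E_n(f)\ge2\langle\nabla_h\tilde f,\nabla_hU\rangle-\frac\kappa l\sum_i\frac{D_i}{p(x_i)^2}+2\langle p\nabla_h\tilde f,p\nabla_h\varphi\rangle-E(\varphi)-o_P(\kappa+E(\varphi)). \tag{5.2}$$

*Regime (I).* Take $u_i=a_ip(x_i)/(n|Q_i|)$. Then $D_i/p(x_i)^2=(1+o(1))p(x_i)a_i^2$, and

$$\langle\nabla_h\tilde f,\nabla_hU\rangle=\frac\kappa l\sum_ip(x_i)a_i\Big\{f(x_i)-\frac1{|Q_i|}\int_{Q_i}\eta_h*\tilde f\Big\}\ge\frac\kappa l\sum_ip(x_i)a_i^2-C\kappa\,\mathrm{Osc}_h(f).$$

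Proposition 4.1 and (5.2) give (5.1).

*Regime (II).* Fix $\beta>0$. By (3.4) and compactness of $X\times[-2,2]$, we can choose $\nu^i$ from a fixed finite subset of $\mathcal N$ so that, with $s_i=s(\nu^i)$,

$$\|H^{\nu^i,0}\|_\infty<1,\qquad s_ia_i\ge0,\qquad s_ia_i-\frac{\|\nu^i\|_*^2}{4p(x_i)^2}\ge c(x_i,a_i)-\beta. \tag{5.3}$$

Replace $\nu^i$ by $0$ at the labels that are not isolated. For fixed $R\ge1$ we have $l^{-1}\sum_is_ia_i\le T_1+T_2+T_3+T_4$, where

$$T_1=\frac1l\sum_i(s_if-\nu^i_\delta*f)(x_i),\qquad T_2=\frac1l\sum_i\nu^i_\delta*(f-\tilde f)(x_i),$$

$$T_3=\frac1l\sum_i(\nu^i_\delta-s_i\psi_{R\delta})*\tilde f(x_i),\qquad T_4=\frac1l\sum_is_i(\psi_{R\delta}*\tilde f-\bar f)(x_i).$$

By isolation and Lemma 3.1(a), $\sup_v|\sum_i\delta^d(H^{\nu^i,\delta})_\delta(x_i-v)|\le1$ for large $l$. Hence

$$T_1\le\delta^{m-d}\Omega(f)/l=\gamma_A\Omega(f)/\Lambda .$$

By (4.3.3), isolation and the bound $\Omega(f)\lesssim l\delta^{d-m}$,

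$$|T_2|\lesssim(t/\delta)^m+(\varepsilon/t)\,\mathrm{Osc}_\delta(f)=o_P(1).$$

Also $|T_4|\lesssim\mathrm{Osc}_{R\delta}(f)$, with a constant independent of $R$.

For $T_3$, take the spike system with profiles

$$\hat g^i(-\xi)=\frac{\hat\nu^i(\xi)-s_i\hat\psi(R\xi)}{2M(\xi)} .$$

These are smooth and supported in a fixed annulus, on which $M_{h/\delta}/M\to1$ uniformly. Plancherel's theorem gives

$$2\langle\nabla_h\tilde f,\nabla_hU\rangle=\kappa T_3+o(1)\|\nabla_h\tilde f\|\|\nabla_hU\|=\kappa(T_3+o_P(1)).$$

Moreover $D_i\to\|\nu^i\|_*^2/4$ as $R\to\infty$, because $1/M$ is locally integrable. Insert these estimates in (5.2), multiply by $\gamma_I$ and use (5.3). By Proposition 4.1, letting $l\to\infty$, then $R\to\infty$, and then $\beta\to0$ proves (5.1). □

**Proposition 5.2.** *For any $a_i\in[-2,2]$, which may depend on the sample, there is $f\in\mathcal H_z$ with $f(x_i)=\varphi(x_i)+a_i$ for every $i\le l$ and*

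$$P(f)\le\frac\Lambda l\sum_ic(x_i,a_i)+\gamma_IE(\varphi)+o_P(\Lambda+\gamma_IE(\varphi)). \tag{5.4}$$

*Proof. Regime (I).* Take $f=\varphi_z+\sum_i\{\varphi(x_i)+a_i-\varphi_z(x_i)\}\Phi_i$. By (3.1), $\gamma_A\le\gamma_I\delta^m/h^2$, so Proposition 4.4 gives

$$\gamma_A\Omega(f)=\Lambda\,O_P\big((n\delta^d)^{m/d}\log^2n\big)=o_P(\Lambda).$$

The function $\tilde f$ differs uniformly from $\varphi+\sum_ia_i\mathbf 1_{Q_i}$ by $O(t^m+\varepsilon\|\nabla\varphi\|_\infty)$. Since $t^{2m}=o(1/n)$ and $\varepsilon\ll h$, (4.1.2) shows that the difference has energy $o(\kappa+E(\varphi))$. Now apply Proposition 4.2.

*Regime (II).* Fix $\beta>0$. By compactness, we can choose $g^i$ from a fixed bounded subset of $C_c^\infty$ so that $g^i(0)=a_i$ and its cost in (3.3) is at most $c(x_i,a_i)+\beta$. Let $b_i,Z_i$ be given by (4.3.5) for the $l$ labeled inputs and $w=\delta$. Put

$$G=\varphi+G_1+G_2,\qquad G_1=\sum_{i\text{ isolated}}g^i\Big(\frac{\cdot-x_i}\delta\Big),\qquad G_2=\sum_{i\text{ not isolated}}a_ib_i .$$

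For large $l$, $G$ takes the required values at all labels.

Let $k_{ij}=\delta^dk_\delta(x_i-x_j)$ and $Y_i=\sum_{j\le l}k_{ij}\le\prod_{j\ne i}(1+k_{ij})$. As in (4.3.6), $\mathbb E(Z_iY_i)^s\to1$ for $s<3$, and all moments of $Y_i$ are bounded. By Hölder's inequality, the sum of $Z_i^2Y_i$ over labels that are not isolated is $o_P(l)$. For $u_i\ge0$ we have

$$\Big\|\sum_iu_i\delta^dk_\delta(\cdot-x_i)\Big\|_2^2\lesssim\delta^d\sum_iu_i^2Y_i. \tag{5.5}$$

Since (4.2.1) holds for $b_i/Z_i$, it follows that $\|\nabla_hG_2\|^2=o_P(\kappa)$. Lemma 3.1(b) gives $\|AG_2\|_1=o_P(l\delta^{d-m})$. By the same lemma and Proposition 4.2, the quantity $\gamma_A\|AG\|_1+\gamma_I\|p\nabla_hG\|^2$ is at most the right side of (5.4) plus $\beta\Lambda$.

It remains to replace $G$ by an element of $\mathcal H_z$. The function $\mu=AG$ is dominated by

$$B=C\Big(1+\delta^{d-m}\sum_iZ_ik_\delta(\cdot-x_i)\Big),\qquad\|B\|_1=O_P(l\delta^{d-m}),\quad\delta^{2m}\|B\|_2^2=O_P(l\delta^d).$$

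With $\mu'$ from Proposition 4.3, set

$$f_0=K*T_\#\mu',\qquad f=f_0+\sum_i(G-f_0)(x_i)\Phi_i .$$

Then $f$ takes the required values, and $|f-G|\lesssim t^mB$ at every input. Hence

$$\|\tilde f-G\|_2\lesssim\varepsilon\|\nabla\varphi\|_\infty+(t/\delta)\,\delta^m\|B\|_2 .$$

Since $t\ll\min(h,\delta)$, (4.1.2) gives $\|\nabla_h(\tilde f-G)\|^2=o_P(\kappa+E(\varphi))$. Also $\Omega(f_0)\le\|AG\|_1+o_P(l\delta^{d-m})$.

Finally we bound the correction. We have $B(x_i)\lesssim\delta^{-m}Z_i^*$, where $Z_i^*=\sum_jk_{ij}Z_j$. Schur's test gives $\|Z^*\|_{\ell^{2s}}\le\max_iY_i\,\|Z\|_{\ell^{2s}}$, and $\max_iY_i$ is $O_P$ of every positive power of $l$. For $1\le s<3/2$, Hölder's inequality gives

$$\sum_iZ_i^*\Omega(\Phi_i)\le\|Z^*\|_{\ell^{2s}}\,\|(\Omega(\Phi_i))_i\|_{\ell^s}.$$

Take $s$ close to $3/2$, and use Proposition 4.4 and $t\le\varepsilon\log n$. We obtain

$$\Omega(f-f_0)=O_P\big(l\delta^{-m}n^{-1+c_0/2}\big)=o_P(l\delta^{d-m}),$$

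because $n\delta^d\ge n^{c_0}$. Let $\beta\to0$ slowly. □

## 6. Convergence and Main Results

Suppose that $\Lambda\to\Lambda_0\in[0,\infty]$. Put $W_\Lambda(x,v)=\inf_a\{V(v-a)+\Lambda c(x,a)\}$ and define the *effective loss*

$$W(x,v)=\begin{cases}V(v),&\Lambda_0=\infty,\\ W_{\Lambda_0}(x,v),&0<\Lambda_0<\infty,\\ c(x,v),&\Lambda_0=0.\end{cases}$$

Let $\lambda=\Lambda$ if $\Lambda_0=0$, and $\lambda=1$ otherwise. By Dini's theorem, $W_\Lambda/\lambda\to W$ uniformly on $X\times[-2,2]$. Each $W(x,\cdot)$ is convex and vanishes exactly at $0$.

**Theorem 6.1.** *Assume (3.2) and regime (I) or (II). Suppose that $\gamma_I$ is bounded, $\Lambda\to\Lambda_0$ and $\gamma_I/\lambda\to\theta\in[0,\infty]$. With the convention $0\cdot\infty=0$, suppose that*

$$J(f)=\int W(x,y-f(x))\,d\rho+\theta E(f) \tag{6.1}$$

*has a unique minimizer $f^*$ among measurable $f:X\to[-1,1]$. Then $f_z\rightsquigarrow f^*$. In regime (II), also $\|\pi f_z-f^*\|_{L^1_{\rho_X}}\to0$ in probability.*

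Uniqueness holds, for instance, if every $\rho(\cdot|x)$ has support $[-1,1]$. Indeed, $W(x,y-\cdot)$ would have to be affine between two minimizers, which is impossible when $y$ lies strictly between them.

*Proof. Upper bound.* Let $\varphi$ be smooth with $|\varphi|\le1$, and constant if $\theta=\infty$. We choose a competitor as follows.

- If $\Lambda_0=0$, apply Proposition 5.2 with $a_i=y_i-\varphi(x_i)$.
- If $0<\Lambda_0<\infty$, apply it with $a_i$ attaining $W(x_i,y_i-\varphi(x_i))$. This $a_i$ lies between $0$ and $y_i-\varphi(x_i)$.
- If $\Lambda_0=\infty$, use (4.3.4) and $\gamma_A\le\gamma_I\delta^{m-2}\to0$.

In each case the law of large numbers gives $F(f_z)/\lambda\le J(\varphi)+o_P(1)$. By mollification,

$$F(f_z)/\lambda\le\min J+o_P(1). \tag{6.2}$$

In particular, $P(f_z)\lesssim\lambda\lesssim\Lambda$ with probability tending to one.

*Lower bound.* Write $f=f_z$, take $a_i$ as in Proposition 5.1, and put $v_i=y_i-\pi\bar f(x_i)$. For every $\Lambda'>0$,

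$$V(y_i-f(x_i))+\Lambda'c(x_i,a_i)\ge W_{\Lambda'}(x_i,v_i). \tag{6.3}$$

If $|a_i|=2$, this holds because $|v_i|\le2$. Otherwise the left side is at least $W_{\Lambda'}(x_i,y_i-\bar f(x_i))$, and $v_i$ lies between $0$ and $y_i-\bar f(x_i)$.

If $\Lambda_0<\infty$, combine (5.1) with (6.3) for $\Lambda'=\Lambda$. If $\Lambda_0=\infty$, then (5.1) with $\varphi=0$ gives $l^{-1}\sum_ic(x_i,a_i)=o_P(1)$. In that case use (6.3) with a fixed $\Lambda'$, let $\Lambda'\to\infty$, and bound the graph term directly by (4.1.1).

Now apply Proposition 4.5 to $\bar f$, and replace $\bar f$ by $\tilde f$ using Proposition 4.1. In all cases,

$$\int W(x,y-\pi\tilde f)\,d\rho+\frac{\gamma_I}\lambda\big\{2\langle p\nabla_h\tilde f,p\nabla_h\varphi\rangle-E(\varphi)\big\}\le\min J+o_P(1). \tag{6.4}$$

Here $\varphi$ is any smooth function if $\theta<\infty$, and $\varphi=0$ if $\theta=\infty$.

*Identification of the limit.* If $\theta=0$, take $\varphi=0$. The conditional risk at almost every $x$ is convex with unique minimizer $f^*(x)$. Hence $\|\pi\tilde f-f^*\|_1\to0$ in probability.

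Let $\theta>0$. Given any subsequence, pass to a further one along which the errors in (6.2) and (6.4) vanish almost surely, for a countable $C^1$-dense set of $\varphi$. Fix such an outcome. Then $\|\nabla_h\tilde f\|$ is bounded, and it tends to $0$ if $\theta=\infty$.

By the Fourier formula for this norm, we can extract limits $\tilde f-\int\tilde f\to g$ in $L^2$ and $\int\tilde f\to a\in[-\infty,\infty]$. Here $g\in H^1$, $\nabla_h\tilde f\to z\cdot\nabla g$ weakly, and $g=0$ if $\theta=\infty$. Pass to the limit in (6.4) and take the supremum over $\varphi$. Since $E(\pi(g+a))\le E(g)$, we get $J(\pi(g+a))\le\min J$. Thus $\pi(g+a)=f^*$, and again $\|\pi\tilde f-f^*\|_1\to0$ in probability.

Approximation by continuous functions and the law of large numbers give $\|f^*\circ T-f^*\|_1=o_P(1)$. Hence $f_z\rightsquigarrow f^*$. In (II), integrate (4.3.3) with $w=\delta$, choosing $a=\tilde f(x)$ at the point $x$. This gives $\|f-\tilde f\|_1\lesssim t^m\Omega(f)+(\delta+h)\sqrt\kappa\to0$, which proves the last claim. □

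**Corollary 6.1.** *Assume (3.2), $\Lambda\to0$ and $\gamma_I/\Lambda\to0$. Put $q=2$ in regime (I), and define $q$ by (3.5) in regime (II) with $\chi\in\{0,\infty\}$. Then, whatever the loss $V$,*

$$f_z\rightsquigarrow f^*,\qquad f^*(x)=\arg\min_a\int|y-a|^q\,d\rho(y|x).$$

*Proof.* By Lemma 3.2, $W(x,v)$ is a positive multiple of $|v|^q$, which is strictly convex. Apply Theorem 6.1 with $\theta=0$. □

**Theorem 6.2.** *Let $V=\rho_\tau$. Assume (3.2) and $\gamma_A,\gamma_I\to0$.*

*(a) If $\Lambda^*\to\infty$, then $f_z\rightsquigarrow f_\rho^\tau$ for every $\rho$ with marginal density $p$ and unique conditional $\tau$-quantiles.*

*(b) Otherwise this fails for some $\rho$ under which $y$ is independent of $x$ and has a density bounded above and away from zero on $[-1,1]$.*

*Proof.* By passing to subsequences, we may assume that one regime holds and that $\Lambda$ and $\gamma_I/\lambda$ converge in $[0,\infty]$.

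*Regimes (I) and (II).* If $\Lambda_0=\infty$, Theorem 6.1 applies with $W=\rho_\tau$ and $\theta=0$.

Let $\Lambda_0<\infty$. Give $y$ mass $(1+\tau)/2$ uniformly on $[-1,-1+\beta]$, and the remaining mass uniformly on $[-1,1]$. The quantile lies in $[-1,-1+\beta]$. By Lemma 3.2, $W(x,a)=o(|a|)$ as $a\to0$. So in the limiting case $\beta=0$, constant functions satisfy

$$J(-1+a)-J(-1)=-\frac{1-\tau}4\,a\int W(x,2)\,d\rho_X+o(a)\qquad(a\downarrow0).$$

By continuity, the quantile does not minimize $J$ for small $\beta>0$. Theorem 6.1 gives a different limit.

*Regime (III), $\Lambda_0=\infty$.* Write $f=f_z$. Comparison with $0$ gives $\Omega(f)\lesssim1/\gamma_A$. By (4.3.4), the empirical risk of $f$ is at most the minimal risk plus $o_P(1)$. Choose $r\to0$ with $lr^d\to\infty$ and $r^m/\gamma_A\to0$, and put $g=\psi_r*f$. Lemma 3.1(a) gives $|f-g|\lesssim r^mk_r*|\alpha|$.

All but $o_P(l)$ labels have at most $Clr^d$ labels within distance $r$. Over these labels, the average of $|f-g|$ is $\lesssim r^m\Omega(f)\to0$. By Lemma 3.3, the same bound holds for the average over all inputs. Proposition 4.5 shows that the excess risk of $\pi g$ tends to $0$, so $\|\pi g-f_\rho^\tau\|_1=o_P(1)$. Applying that proposition to the $n$ inputs, with $\Psi=|a-f_\rho^\tau(x)|$, proves (a).

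*Regime (III), $\Lambda_0<\infty$.* Let $y$ be uniform on $[-1,1]$, with quantile $y_\tau=2\tau-1$ and minimal risk $\mathcal R>0$. Put $w_0=l^{-1/d}$. Since $\delta\gtrsim w_0$, (3.1) gives

$$\gamma_I\lesssim\Lambda(w_0^2+h^2). \tag{6.5}$$

We claim that, for some $c_1>0$,

$$\Omega(f_z)=O_P(l^{m/d}),\qquad\liminf\mathbb P\{F(f_z)\le\mathcal R-c_1\}>0. \tag{6.6}$$

If $\Lambda_0=0$, repeat the construction of Proposition 5.2 with $w_0$ in place of $\delta$ and $G=\sum_iy_ib_i$. The moments used there stay bounded because $lw_0^d=1$, and $nw_0^d\ge n^{c_0}$. We obtain an interpolant with $\Omega=O_P(l^{m/d})$ and $E_n=O_P(1/(w_0^2+h^2))$. So $F(f_z)=O_P(\Lambda)$, which gives (6.6).

If $\Lambda_0>0$, comparison with $0$ gives the first part of (6.6). For the second, let $I$ be the set of labels with $y_i>y_\tau+a$ and no other label within $2Rw_0$. Put

$$G=y_\tau+a\sum_{i\in I}b\Big(\frac{\cdot-x_i}{Rw_0}\Big).$$

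Move its centers by Proposition 4.3, with $B$ a constant of order $w_0^{-m}$. Since $\varepsilon\ll t\ll\min(w_0,h)$, the resulting errors in $F$ are $o(1)$. Lemma 3.1(b) and (6.5) give

$$F(f_z)\le\mathcal R-\frac{|I|}l\big(\tau a-CR^{d-m}a-C_Ra^2\big)+o_P(1).$$

Fix $R$ large and then $a>0$ small. The mean of $|I|/l\in[0,1]$ stays bounded away from $0$, and (6.6) follows.

Suppose now that $f=f_z\rightsquigarrow y_\tau$. Fix a small $\beta>0$ and put $w=\beta w_0$. Discard the labels that have another label within $2w$; their expected fraction is $O(\beta^d)$. By Lemma 3.1(a) and (c), on $B(x_i,w)$ the function $f$ differs from a polynomial of degree $\lceil m\rceil+3$ by at most

$$e_i=Cw^m\,k_w*|\alpha|(x_i).$$

By (6.6), the average of $e_i$ over the remaining labels is $\lesssim w^{m-d}\Omega(f)/l=O_P(\beta^{m-d})$.

The remaining balls are disjoint, and $\tilde f\to y_\tau$ in measure. So for all but $o_P(l)$ of them, $|\tilde f-y_\tau|\le\beta$ on at least half of $B(x_i,w/2)$. A polynomial of fixed degree is bounded on $B(x_i,w)$ by a constant times its supremum on any such half. This remains true after composition with $T$, because $\varepsilon/w\to0$. Hence $|f(x_i)-y_\tau|\lesssim\beta+e_i$.

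Letting $\beta\to0$ shows that $f(x_i)-y_\tau$ tends to $0$ in empirical measure over the labels. Therefore $F(f)\ge\mathcal R-o_P(1)$, which contradicts (6.6). □

**Example 6.1.** Let $d=3$ and $m=4$, so that $K$ is a multiple of the periodized Laplace kernel $e^{-|x|}$. Take $n=l^3$, $h=l^{-0.8}$, $\gamma_A=l^{-1.5}$ and $\gamma_I=l^{-0.1}$. Then $\Lambda^*\asymp l^{0.2}$, and the scheme is consistent. If either penalty is removed, then $\Lambda^*\to0$ and consistency is lost.

**Example 6.2.** With the same kernel, take $\gamma_A=l^{-2}$ and $\gamma_I=l^{-1}$. Let $y\in\{0,1\}$ be independent of $x$ with $\mathbb P(y=1)=1/3$. For every $\tau$, Corollary 6.1 gives the following limits.

| $n$ | $h$ | $q$ | Limit of $f_z$ |
|---|---|---|---|
| $l^{1.1}$ | $l^{-0.3}$ | $2$ | $1/3$ |
| $l^2$ | $l^{-0.3}$ | $5/4$ | $1/17$ |
| $l^2$ | $l^{-0.6}$ | $3/2$ | $1/5$ |

## 7. The Hilbert Norm Version of the Algorithm

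The method also applies to the original scheme of [1]. The result shows that the fractional exponents are caused by the $l_1$ penalty.

**Proposition 7.1.** *Replace $\Omega(f)$ in (2.1) by $\|f\|_K^2$. Keep $\delta$, $\Lambda$ and the capacity in (I), and in (II) put*

$$c(x,a)=a^2\Big(\int\frac{d\xi}{|2\pi\xi|^m+p(x)^2M(\xi)}\Big)^{-1}.$$

*Then $f_z\rightsquigarrow f^*$ under the hypotheses of Theorem 6.1.*

*Proof.* It suffices to check (4.3.4) and Propositions 5.1 and 5.2. The inequality $\|f\|_K^2\le\Omega(f)\max_j|f(x_j)|$ handles (4.3.4) and regime (I). In (II), Cauchy–Schwarz and pointwise optimization in $\xi$, followed by smooth cutoffs, give

$$c(x,a)=\inf_{g\in C_c^\infty,\ g(0)=a}\int(|2\pi\xi|^m+p^2M)|\hat g|^2=\sup_{\nu\in\mathcal N}\Big\{s(\nu)a-\frac{I(\nu)}4-\frac{\|\nu\|_*^2}{4p^2}\Big\},$$

where $I(\nu)=\int|s(\nu)-\hat\nu|^2|2\pi\xi|^{-m}d\xi$.

For Proposition 5.2, choose $g^i$ from the first formula, and let $f$ interpolate $G$ at all inputs. Then $\|f\|_K\le\|G\|_K$ and $\tilde f=G\circ T$. By Lemma 3.1(b), the cross terms between spikes in $\langle G,AG\rangle$ total $\lesssim\delta^{d-m}\sum_iZ_i^2(Y_i-1)=o_P(l\delta^{d-m})$. The diagonal terms of $G_1$ are $\delta^{d-m}(\int|2\pi\xi|^m|\hat g^i|^2+o(1))$. The contributions of $G_2$ and $\varphi$ are negligible as before. This gives (5.4).

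For Proposition 5.1, choose $\nu^i$ from the second formula. Write $lT_1=\langle\mu,f\rangle$ for a signed measure $\mu$. Isolation and Lemma 3.1(a) give $\langle\mu,K*\mu\rangle=\delta^{m-d}(\sum_iI(\nu^i)+o(l))$, so

$$T_1\le\frac{\gamma_A\|f\|_K^2}\Lambda+\frac1{4l}\sum_iI(\nu^i)+o(1).$$

Next apply (4.3.2) with $B=C\sum_{i\text{ isolated}}k_\delta(\cdot-x_i)$, for which $\|B\|_2^2\lesssim l\delta^{-d}$. With (4.3.1) for each summand, this gives $|T_2|\lesssim(t/\delta)^{m/2}+(\varepsilon/t)\mathrm{Osc}_\delta(f)=o_P(1)$. The terms $T_3$ and $T_4$ are unchanged. □

Thus, when $\Lambda_0=\theta=0$, the Hilbert norm scheme returns the conditional mean for every loss.

## 8. Conclusion

Under (3.2), quantile regression with vanishing $l_1$ and graph Laplacian penalties is consistent exactly when the spike cost (1.1) diverges. When spikes are narrower than the label spacing, the scheme asymptotically minimizes (6.1). Its target then depends on the number of unlabeled points, the bandwidth and the kernel order, as well as on the chosen loss.

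The results are proved on the flat torus and give no convergence rates. They do not cover the window $n\delta^d=n^{o(1)}$ or the case $n=l^{1+o(1)}$. In regime (III) we decide consistency but do not describe the inconsistent estimator.
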